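\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Problem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{exa}[thm]{Example}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\EK}{\mathbb E_K}
\newcommand{\KK}{\mathbb K}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{All Possible Finite-Population Values in Mean-Field Linear-Quadratic Control with Jumps and Semidefinite Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Tang and Meng solved the mean-field linear-quadratic problem with jumps when both control weights, $N$ and $N+\bar N$, are uniformly positive. We ask how far this hypothesis can be relaxed if the value $V_\infty$ is to remain the limit of the values $V_K$ of the centrally controlled $K$-agent systems. Coefficients are deterministic and bounded, and weights are positive semidefinite. Firstly, uniform positivity of $N$ alone gives $V_K\ge(1-1/K)^C\,V_\infty$ and $V_K\to V_\infty$. Secondly, we construct problems with $N=\bar N=0$ and constant real coefficients, in one fixed dimension, whose values have an explicit formula for every $K$. Thirdly, we use them to prove that nonnegative numbers $a_1,a_2,\dots,a_\infty$ are exactly the values $V_1,V_2,\dots,V_\infty$ of some problem if and only if $\limsup_K a_K\le a_\infty$. For instance, the value can be $1$ when the number of agents is prime and $0$ for every other finite population.
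\end{abstract}

\section{Introduction}

\subsection{Notations}

Fix a horizon $T>0$. The noise consists of a $d$-dimensional Brownian motion $W$ and an independent compensated Poisson random measure $\tilde\mu$, with mark space $Z_0$ and finite characteristic measure $\nu$. To treat the two together, let $Z$ be the disjoint union of $Z_0$ and $\{1,\dots,d\}$, and give each added point $\nu$-mass one. We write $M(d\theta,dt)$ for $\tilde\mu(d\theta,dt)$ on $Z_0$ and for $dW_\theta(t)$ at an added point. The following notation is also used.

\begin{itemize}
\item $\KK=\{1,2,\dots\}\cup\{\infty\}$: the set of population sizes. It is compact for the distance $|1/K-1/K'|$, where $1/\infty=0$.
\item $\EK$: the population average. For finite $K$, a variable is a family $y=(y^1,\dots,y^K)$, and $\EK y=K^{-1}\sum_k y^k$ is also viewed as a family with equal members. For $K=\infty$, a variable is a single random vector and $\mathbb E_\infty y=\mathbb Ey$.
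\item $\tilde y=y-\EK y$: the deviation from the average.
\item $(y,y')=\mathbb E\,\EK\langle y,y'\rangle$ and $\|y\|^2=(y,y)$. Deviations are orthogonal to averages for this inner product.
\item $\Lambda_1y=y$, $\Lambda_2y=\tilde y$, $\Lambda_3y=\EK y$: three projections, to which we attach the numbers
\[
\lambda_1=1,\qquad \lambda_2=1-1/K,\qquad \lambda_3=1/K .
\]
\item $|A|$: the Frobenius norm of a matrix. Symmetric matrices are ordered as quadratic forms.
\item $\hat A=A+\bar A$, and likewise for the other coefficients below.
\end{itemize}

\subsection{Formulation of Problem}

For $K\in\KK$, consider the system
\begin{equation}\label{state}
\left\{\begin{aligned}
dX={}&(AX+\bar A\,\EK X+Bu+\bar B\,\EK u)\,dt\\
&+\int_Z(EX+\bar E\,\EK X+Fu+\bar F\,\EK u)\,M(d\theta,dt),\\
X(0)={}&x\in\R^n,
\end{aligned}\right.
\end{equation}
with the cost
\begin{equation}\label{cost}
\begin{aligned}
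J_K(u)={}&\int_0^T\Big[(Q\tilde X,\tilde X)+(\hat Q\,\EK X,\EK X)+(N\tilde u,\tilde u)+(\hat N\,\EK u,\EK u)\Big]dt\\
&+(G\tilde X(T),\tilde X(T))+(\hat G\,\EK X(T),\EK X(T)).
\end{aligned}
\end{equation}
Left limits are understood in stochastic integrals and in feedback laws. The coefficients do not depend on $K$.

For finite $K$, \eqref{state} stands for $K$ equations. Agent $k$ starts at $x$, has an $\R^m$-valued control $u^k$, and is driven by its own independent copy $M^k$ of $M$. A control is admissible if it is square integrable and predictable for the filtration of all $K$ noises. Thus control is centralized.

For $K=\infty$ there is one equation and one noise, and \eqref{state}--\eqref{cost} is the problem of Tang and Meng \cite{TM}. Their diffusion coefficients are the values of $E,\bar E,F,\bar F$ at the added points of $Z$. In both cases we put
\[
V_K=\inf\{J_K(u):u\text{ admissible}\}.
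\]

\begin{pro}\label{problem}
Determine which families $(V_K)_{K\in\KK}$ can occur under the following two assumptions.
\end{pro}

\begin{ass}\label{A1}
The coefficients are deterministic, measurable and bounded in $t$. For $E,\bar E,F,\bar F$, the bound is on the $L^2(\nu)$ norm.
\end{ass}

\begin{ass}\label{A2}
The weights $Q,\hat Q,N,\hat N,G,\hat G$ are symmetric and positive semidefinite.
\end{ass}

In addition to these, \cite{TM} requires that for some $\delta>0$ and almost every $t$,
\[
\text{(H1)}\quad N(t)\ge\delta I,\qquad\qquad \text{(H2)}\quad N(t)+\bar N(t)\ge\delta I .
\]

The next lemma shows how the population size enters the calculations.

\begin{lem}\label{ito}
Let $dy=\beta\,dt+\int_Z\gamma\,M(d\theta,dt)$ with square integrable data, and let $R(t)$ be deterministic, symmetric and Lipschitz. Then, for $i=1,2,3$ and almost every $t$,
\[
\frac d{dt}(R\Lambda_iy,\Lambda_iy)=(\dot R\Lambda_iy,\Lambda_iy)+2(R\Lambda_iy,\Lambda_i\beta)+\lambda_i\int_Z(R\gamma,\gamma)\,d\nu .
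\]
\end{lem}

\begin{proof}
For finite $K$, the map $\Lambda_i$ is an orthogonal projection matrix $(p_{kl})$, and $\sum_kp_{kl}^2=p_{ll}=\lambda_i$. Since the noises are independent, the expected It\^o correction is
\[
\frac1K\sum_{k,l}p_{kl}^2\int_Z\mathbb E\langle R\gamma^l,\gamma^l\rangle\,d\nu=\lambda_i\int_Z(R\gamma,\gamma)\,d\nu .
\]
For $K=\infty$, the processes $y$ and $\tilde y$ have the same martingale part, and $\mathbb Ey$ has none.
\end{proof}

\subsection{Related Development and Contributions}

Yong \cite{Y} solved the mean-field LQ problem for diffusions by means of two Riccati equations. Tang and Meng \cite{TM} added jumps. Under (H1) and (H2) they obtained a unique optimal control, its Hamilton system, its feedback form and a formula for $V_\infty$. They do not treat finite populations.

Much is known about weakening the positivity of the weights. For mean-field diffusions, Sun \cite{S} characterized uniform convexity by the Riccati equations, and recovered the value of a merely convex problem by penalizing the control. Zhang, Yang and Meng \cite{ZYM} describe the value of degenerate problems without mean-field terms. One may therefore hope that, under Assumptions \ref{A1} and \ref{A2} alone, $V_\infty$ still describes a large population.

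General limit theorems for controlled populations are due to Lacker \cite{L} and to Djete, Possama\"i and Tan \cite{DPT}; see Munoz \cite{M} for optimal rates. For LQ populations, see Arabneydi and Mahajan \cite{AM} and Bayraktar and Jian \cite{BJ}. As far as we know, the convergence theorems in this literature use coercivity or compactness in the control, and they do not address Problem \ref{problem}.

In Section 2 we show that (H2) is not needed for $V_K\to V_\infty$, even with measurable coefficients. The average control may then cost nothing, so an additive estimate for the Riccati equation does not suffice, and we prove a multiplicative one. In Section 3 we construct problems whose values can be written down for every $K$. An example there shows that (H2) cannot replace (H1). In Section 4 we solve Problem \ref{problem}: the inequality $\limsup_KV_K\le V_\infty$ is the only relation among the values, already for constant coefficients in one fixed dimension.

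Several tools come from earlier work. Lemma \ref{upper} is the usual argument with independent copies. The splitting into average and deviation is used in \cite{Y,TM,AM}. The matrix $H$ in Lemma \ref{key} is a parallel sum in the sense of \cite{AD}. The weights $\rho_i$ in Section 3 are those of mean--variance portfolio theory \cite{ZL}. Storing infinitely many choices in the digits of a frequency is an idea from the theory of universal differential equations \cite{B,BP}.

\section{Convergence of the Values when $N$ is Uniformly Positive}

We begin with the inequality that needs no uniform positivity.

\begin{lem}\label{upper}
Under Assumptions \ref{A1} and \ref{A2}, every $V_K$ is finite and nonnegative, and $\limsup_{K\to\infty}V_K\le V_\infty$.
\end{lem}

\begin{proof}
We have $0\le V_K\le J_K(0)<\infty$. Fix an admissible pair $(u^\circ,X^\circ)$ for $K=\infty$, and let $(u^k,Y^k)$ be its copy driven by $M^k$. By independence, $\EK Y-\mathbb EX^\circ$ and $\EK u-\mathbb Eu^\circ$ have squared $L^2(dt\times d\mathbb P)$ norms $O(1/K)$. Also $\|\EK Y(T)-\mathbb EX^\circ(T)\|^2=O(1/K)$.

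Let $X$ be the $K$-agent state under $u=(u^1,\dots,u^K)$. Then $X-Y$ starts at zero and solves a linear equation forced by these errors. Gronwall's inequality gives $\sup_t\|X(t)-Y(t)\|^2=O(1/K)$. Hence $J_K(u)\to J_\infty(u^\circ)$, and we take the infimum over $u^\circ$.
\end{proof}

The lower bound rests on the following inequality. Its constant does not depend on how degenerate $P$ and $\Sigma$ are.

\begin{lem}\label{key}
Let $A,E,Q$ be measurable, with $|A|\le L$, $\int_Z|E|^2d\nu\le L$, and $Q\ge0$ bounded. Let $\Sigma,P\ge0$ be $n\times n$ solutions on $[t_0,T]\subset[0,T]$ of
\begin{equation}\label{lyap}
\dot\Sigma=A\Sigma+\Sigma A^\top+\int_ZE\Sigma E^\top d\nu,\qquad
-\dot P=A^\top P+PA+\int_ZE^\top PE\,d\nu+Q .
\end{equation}
Then, with $C$ depending only on $n,L,T$,
\[
\int_{t_0}^T\!\!\int_Z\tr(PE\Sigma E^\top)\,d\nu\,dt\le C\tr\big(P(t_0)\Sigma(t_0)\big).
\]
\end{lem}

\begin{proof}
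Let $\dot\Psi=A\Psi$ and $\Psi(t_0)=I$. Replace $\Sigma,P,E,Q$ by $\Psi^{-1}\Sigma\Psi^{-\top}$, $\Psi^\top P\Psi$, $\Psi^{-1}E\Psi$, $\Psi^\top Q\Psi$. Both sides of the claim are unchanged, so we may assume $A=0$ after replacing $L$ by $Le^{4LT}$. By continuity in the initial value we may also assume $\Sigma(t_0)>0$.

Put $z=\tr(P(t_0)\Sigma(t_0))$. Since $\frac d{dt}\tr(P\Sigma)=-\tr(Q\Sigma)$,
\begin{equation}\label{budget}
\tr(P\Sigma)\le z,\qquad \int_{t_0}^T\tr(Q\Sigma)\,dt\le z .
\end{equation}
As $\dot\Sigma\ge0$, the eigenvalues $\sigma_1\ge\dots\ge\sigma_n>0$ of $\Sigma$ are nondecreasing Lipschitz functions. Choose corresponding orthonormal eigenvectors $e_i(t)$ measurably, and set
\[
q_i=\sigma_i\int_Z|P^{1/2}Ee_i|^2d\nu .
\]
We have to bound $\sum_i\int q_i\,dt$.

Fix $j$ and define
\[
s=\sigma_j,\qquad R=s(\Sigma+sI)^{-1},\qquad H=\Sigma R=(\Sigma^{-1}+s^{-1}I)^{-1}.
\]
Then $0\le H\le\Sigma$, and $\dot H=R\dot\Sigma R+\dot s(I-R)^2\ge R\dot\Sigma R$ almost everywhere. Therefore
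\begin{equation}\label{PH}
\frac d{dt}\tr(PH)\ge\sum_{i=1}^nd_i-\tr(Q\Sigma),\qquad
d_i=\sigma_i\int_Z|P^{1/2}REe_i|^2d\nu-\frac{s}{\sigma_i+s}\,q_i .
\end{equation}
For $i<j$ we have $\sigma_i\ge s$, so $d_i\ge-q_i/2$.

For $i\ge j$, put $\vartheta=\sigma_i/(4s)$. The bound $(I-R)^2=\Sigma^2(\Sigma+sI)^{-2}\le\Sigma/(4s)$ and \eqref{budget} give
\[
\sigma_i\int_Z|P^{1/2}(I-R)Ee_i|^2d\nu\le\sigma_iL\tr\big(P(I-R)^2\big)\le\vartheta Lz .
\]
Write $R=I-(I-R)$ and use $|p-p'|^2\ge(1-\vartheta)|p|^2-\vartheta^{-1}|p'|^2$. Since $\sigma_i/(\sigma_i+s)\ge2\vartheta$, we get
\[
d_i\ge\Big(\frac{\sigma_i}{\sigma_i+s}-\vartheta\Big)q_i-Lz\ge\vartheta q_i-Lz .
\]
In particular, $d_j\ge q_j/4-Lz$, and $d_i\ge-Lz$ for $i>j$.

Now integrate \eqref{PH}, using $0\le\tr(PH)\le z$ and \eqref{budget}:
\[
\int_{t_0}^Tq_j\,dt\le2\sum_{i<j}\int_{t_0}^Tq_i\,dt+4(2+nLT)z .
\]
Induction on $j$ yields $\sum_i\int q_i\,dt\le2\cdot3^n(2+nLT)z$.
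\end{proof}

For $0<\lambda\le1$, consider the first Riccati equation of \cite{TM}, normalized without their factor $2$ and with the noise intensity multiplied by $\lambda$:
\begin{equation}\label{ric}
\left\{\begin{aligned}
&\dot P+PA+A^\top P+\lambda\int_ZE^\top PE\,d\nu+Q-\Theta^\top\Gamma\Theta=0,\qquad P(T)=G,\\
&\Gamma=N+\lambda\int_ZF^\top PF\,d\nu,\qquad
\Theta=-\Gamma^{-1}\Big(B^\top P+\lambda\int_ZF^\top PE\,d\nu\Big).
\end{aligned}\right.
\end{equation}

\begin{lem}\label{mult}
Let Assumptions \ref{A1}, \ref{A2} and (H1) hold. Then \eqref{ric} has a solution $P_\lambda\ge0$ on $[0,T]$, and $P_\lambda\ge\lambda^{C_0}P_1$. The constant $C_0\ge0$ depends only on $n,T,\delta$ and the bounds in Assumption \ref{A1}.
\end{lem}

\begin{proof}
Put $A_\Theta=A+B\Theta$ and $E_\Theta=E+F\Theta$. Equation \eqref{ric} is the second equation of \eqref{lyap} with data
\[
A_\Theta,\qquad \sqrt\lambda\,E_\Theta,\qquad Q+\Theta^\top N\Theta .
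\]
Hence the local solution is nonnegative and $\Gamma\ge\delta I$. Discarding $\Theta^\top\Gamma\Theta$ in \eqref{ric}, taking traces and applying Gronwall's inequality bounds $P$. So the solution is global, and $P$ and $\Theta$ are bounded uniformly in $\lambda$.

We differentiate this closed-loop equation in $\lambda$. The terms containing $\partial_\lambda\Theta$ cancel by the definition of $\Theta$. Thus $D=\partial_\lambda P_\lambda$ satisfies $D(T)=0$ and
\[
-\dot D=A_\Theta^\top D+DA_\Theta+\lambda\int_ZE_\Theta^\top DE_\Theta\,d\nu+\int_ZE_\Theta^\top P_\lambda E_\Theta\,d\nu .
\]
Let $\Sigma$ solve the first equation of \eqref{lyap} with the same data and $\Sigma(t_0)=\xi\xi^\top$, where $\xi\in\R^n$. Integrating $\frac d{dt}\tr(D\Sigma)$ and applying Lemma \ref{key}, we obtain
\[
\lambda\langle D(t_0)\xi,\xi\rangle=\lambda\int_{t_0}^T\!\!\int_Z\tr(P_\lambda E_\Theta\Sigma E_\Theta^\top)\,d\nu\,dt\le C_0\langle P_\lambda(t_0)\xi,\xi\rangle .
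\]
So $\lambda^{-C_0}P_\lambda$ is nonincreasing in $\lambda$.
\end{proof}

\begin{thm}\label{conv}
Let Assumptions \ref{A1}, \ref{A2} and (H1) hold. Then
\[
V_K\ge(1-1/K)^{C_0+1}\,V_\infty\quad\text{for all }K,\qquad\text{and}\qquad\lim_{K\to\infty}V_K=V_\infty .
\]
\end{thm}

\begin{proof}
The inequality is trivial for $K=1$. Let $2\le K\le\infty$ and $\lambda=1-1/K$. The deviation $\tilde X$ starts at zero and has drift $A\tilde X+B\tilde u$. The noise coefficient of $X$ is the sum of the deviation $E\tilde X+F\tilde u$ and the average $\hat E\,\EK X+\hat F\,\EK u$. Lemma \ref{ito}, with $i=2$ and $R=P_\lambda$, therefore gives
\begin{equation}\label{split}
J_K(u)=\int_0^T\|\Gamma^{1/2}(\tilde u-\Theta\tilde X)\|^2dt+\mathbb E\,\mathcal I_\lambda(\EK X,\EK u),
\end{equation}
where
\[
\mathcal I_\lambda(y,v)=\int_0^T\Big[\langle\hat Qy,y\rangle+\langle\hat Nv,v\rangle+\lambda\int_Z|P_\lambda^{1/2}(\hat Ey+\hat Fv)|^2d\nu\Big]dt+\langle\hat Gy(T),y(T)\rangle .
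\]
The deterministic functions $y=\mathbb E\,\EK X$ and $v=\mathbb E\,\EK u$ satisfy
\begin{equation}\label{mean}
\dot y=\hat Ay+\hat Bv,\qquad y(0)=x .
\end{equation}
For $K=\infty$ and any deterministic $v\in L^2$, the control $u=\Theta\tilde X+v$ removes the first term of \eqref{split}. Hence $V_\infty$ is the infimum of $\mathcal I_1$ subject to \eqref{mean}. For finite $K$, Jensen's inequality and Lemma \ref{mult} give
\[
J_K(u)\ge\mathcal I_\lambda(y,v)\ge\lambda^{C_0+1}\mathcal I_1(y,v)\ge\lambda^{C_0+1}V_\infty .
\]
Together with Lemma \ref{upper}, this proves both claims.
\end{proof}

\section{A Family of Problems with Explicit Values}

In this section the system is driven by three marks of unit intensity. We denote the corresponding compensated Poisson processes by $M_1,M_2,M_3$. Each agent has its own copies.

\subsection{Construction of the Coefficients}

The controller has to move a scalar state $y$ towards a target. Moving it creates jumps in three auxiliary states, which are charged through a second moment, a variance and a squared mean. By Lemma \ref{ito}, these three costs see the jump intensities $1$, $1-1/K$ and $1/K$.

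Let $T=1$, and write $\tau=1/t$ for $0<t\le1$. A dot denotes $d/dt$ and a prime denotes $d/d\tau$. For $\omega=(\omega_1,\omega_2)\in[0,1]^2$, define
\begin{gather}
g_\omega(\tau)=\tau^4\sin^2(\pi\log_2\tau)+\tau^2\cos^2(\pi\omega_1\tau)+\tau^2\sin^2(\pi\omega_2\tau)-\tau,\label{g}\\
s_1(\tau)=1,\qquad s_2(\tau)=2\sin(\pi\sqrt2\log_2\tau),\qquad s_3(\tau)=2\sin(\pi\sqrt3\log_2\tau),\notag\\
\beta_i(\tau)=\tau e^\tau s_i(\tau),\qquad \alpha_i(\tau)=\int_1^\tau\big(\sigma^2+e^{2\sigma}s_i(\sigma)^2\big)d\sigma .\notag
\end{gather}
Thus $\dot\alpha_i=-(\tau^4+\beta_i^2)$. We also put
\[
h(t)=e^{-(\alpha_1(\tau)+g_\omega(\tau))/2},\qquad
\kappa=\dot h/h=\tfrac12\big(\tau^4+\beta_1^2+\tau^2g_\omega'\big).
\]
Since $g_\omega\ge-\tau$, we have $h(t)\to0$ as $t\downarrow0$.

These functions can be generated by constant matrices. Let $\varphi(\tau)\in\R^{13}$ consist of $1,e^\tau,e^{2\tau}$ and the real and imaginary parts of
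\[
e^{\tau+\mathrm i\pi\sqrt2\log_2\tau},\quad e^{\tau+\mathrm i\pi\sqrt3\log_2\tau},\quad e^{2\pi\mathrm i\log_2\tau},\quad e^{2\pi\mathrm i\omega_1\tau},\quad e^{2\pi\mathrm i\omega_2\tau}.
\]
Then $\varphi'=(U_0+\tau^{-1}U_1)\varphi$ for constant matrices $U_0,U_1$. Set
\[
b(t)=(\varphi,\tau\varphi,\dots,\tau^5\varphi)\in\R^{78}.
\]
We have
\[
-\frac d{dt}(\tau^j\varphi)=\tau^2U_0\,\tau^j\varphi+(jI+U_1)\,\tau^{j+1}\varphi .
\]
For $j\le4$ the vector $\tau^{j+1}\varphi$ is a block of $b$, and for $j=5$ it is $\tau^2$ times a block of $b$. Hence there are constant matrices $A_0,E_0$ with
\begin{equation}\label{b}
\dot b=-A_0^\top b+\tau^2E_0^\top b .
\end{equation}
Each of the functions $f=1,\tau^2,\beta_1,\beta_2,\beta_3,\kappa$ is a linear combination of entries of $b$. For each of them, fix a \emph{constant} vector $[f]\in\R^{78}$ with $\langle b,[f]\rangle=f$.

The state is $(X_1,X_2,X_3,y,c)\in(\R^{78})^3\times\R^2=\R^{236}$. The control is $(u_0,v_1,w_1,v_2,w_2,v_3,w_3)\in\R^7$. The dynamics are
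\begin{equation}\label{sys}
\left\{\begin{aligned}
dX_i={}&\Lambda_i\big(A_0X_i+[\tau^2]v_i+[\beta_i]w_i\big)\,dt+\big(E_0\Lambda_iX_i+[1]\Lambda_iv_i\big)\,dM_1\\
&+\big([1]\Lambda_iw_i\big)\,dM_2+\big([1]\EK u_0+[\kappa]\EK y\big)\,dM_3,\qquad i=1,2,3,\\
dy={}&\EK u_0\,dt,\qquad dc=0,
\end{aligned}\right.
\end{equation}
with initial state $(0,0,0,0,c)$, where $c>0$. The cost is
\begin{equation}\label{syscost}
J_K(u)=\sum_{i=1}^3\|\langle b(1),\Lambda_iX_i(1)\rangle\|^2+\|h(1)y(1)-c\|^2 .
\end{equation}
Each $\Lambda_i$ is a fixed combination of the identity and $\EK$. So \eqref{sys}--\eqref{syscost} has the form \eqref{state}--\eqref{cost}, with coefficients that depend on neither $t$ nor $K$. Its weights satisfy $Q=\bar Q=0$, $N=\bar N=0$ and $G,\hat G\ge0$.

\subsection{Representation of the Values}

Define
\begin{equation}\label{Phi}
\begin{gathered}
f_\omega(\tau)=\tau^{-2}e^{-g_\omega(\tau)},\qquad
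\chi_K(\tau)=\Big(1+\sum_{i=2,3}\lambda_ie^{\alpha_1(\tau)-\alpha_i(\tau)/\lambda_i}\Big)^{-1},\\
\Phi_K(\omega)=\int_1^\infty f_\omega(\tau)\chi_K(\tau)\,d\tau\in(0,\infty].
\end{gathered}
\end{equation}
Here and below, terms with $\lambda_i=0$ are omitted. The function $\chi_K$ does not depend on $\omega$ and takes values in $(0,1]$. For each $\tau$ it is continuous in $K\in\KK$.

\begin{thm}\label{formula}
For the problem \eqref{sys}--\eqref{syscost} and every $K\in\KK$,
\[
V_K=\frac{c^2}{1+\Phi_K(\omega)} .
\]
\end{thm}

\begin{proof}
Note that $y=\EK y$. For $t>0$, put
\[
\xi_i=\langle b,\Lambda_iX_i\rangle,\qquad \eta_i=\langle b,E_0\Lambda_iX_i\rangle+\Lambda_iv_i,\qquad \zeta=\EK u_0+\kappa y .
\]
By \eqref{b} and $\Lambda_i^2=\Lambda_i$, the drift of $\xi_i$ is $\tau^2\eta_i+\beta_i\Lambda_iw_i$. The three jump coefficients of $\langle b,X_i\rangle$ are $\eta_i$, $\Lambda_iw_i$ and $\zeta$.

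For $\lambda_i>0$ let $\rho_i=e^{-\alpha_i/\lambda_i}$, so that $\dot\rho_i=(\tau^4+\beta_i^2)\rho_i/\lambda_i$. Lemma \ref{ito} gives
\begin{equation}\label{block}
\frac d{dt}\big(\rho_i\|\xi_i\|^2\big)=\lambda_i\rho_i\Big(\Big\|\eta_i+\frac{\tau^2\xi_i}{\lambda_i}\Big\|^2+\Big\|\Lambda_iw_i+\frac{\beta_i\xi_i}{\lambda_i}\Big\|^2+\|\zeta\|^2\Big).
\end{equation}
Next set
\[
S=\sum_i\lambda_i\rho_i,\qquad \psi(t)=\Big(1+\int_t^1\frac{h(r)^2}{S(r)}\,dr\Big)^{-1},\qquad z=hy-c .
\]
Then $\dot z=h\zeta$ and $\dot\psi=\psi^2h^2/S$, so
\begin{equation}\label{target}
\frac d{dt}\big(\psi\|z\|^2\big)+S\|\zeta\|^2=S\Big\|\zeta+\frac{\psi hz}{S}\Big\|^2 .
\end{equation}
By \eqref{block} and \eqref{target}, the function $\mathcal V=\sum_i\rho_i\|\xi_i\|^2+\psi\|z\|^2$ satisfies
\begin{equation}\label{squares}
\dot{\mathcal V}=\sum_i\lambda_i\rho_i\Big(\Big\|\eta_i+\frac{\tau^2\xi_i}{\lambda_i}\Big\|^2+\Big\|\Lambda_iw_i+\frac{\beta_i\xi_i}{\lambda_i}\Big\|^2\Big)+S\Big\|\zeta+\frac{\psi hz}{S}\Big\|^2 .
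\end{equation}
At $t=1$ we have $\rho_i=\psi=1$. Hence, for every admissible $u$ and every $t\in(0,1]$,
\[
J_K(u)\ge\mathcal V(1)\ge\mathcal V(t)\ge\psi(t)\|h(t)y(t)-c\|^2 .
\]
Letting $t\downarrow0$ gives $V_K\ge\psi(0+)c^2$.

For the reverse inequality, fix $t_1\in(0,1)$ and use the zero control on $[0,t_1]$. Then $X_i(t_1)=0$ and $y(t_1)=0$. On $(t_1,1]$ use
\[
v_i=-\langle b,E_0\Lambda_iX_i\rangle-\frac{\tau^2\xi_i}{\lambda_i},\qquad w_i=-\frac{\beta_i\xi_i}{\lambda_i},\qquad u_0=-\kappa y-\frac{\psi hz}{S}.
\]
This linear feedback has bounded gains, so it is admissible. It makes every square in \eqref{squares} vanish.

If $\lambda_i=0$, take $v_i=w_i=0$ instead. Then $\Lambda_iX_i\equiv0$: for $K=1$ we have $\Lambda_2=0$, and for $K=\infty$ the mean $\mathbb EX_3$ solves a homogeneous linear ODE started at zero. It follows that
\[
J_K(u)=\mathcal V(1)=\mathcal V(t_1)=\psi(t_1)c^2 ,
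\]
and so $V_K=\psi(0+)c^2$. Finally, $h^2/S=e^{-g_\omega}\chi_K$, and the substitution $\tau=1/t$ gives $\int_0^1h^2/S\,dt=\Phi_K(\omega)$.
\end{proof}

A smaller version of this calculation shows that (H2) cannot take the place of (H1) in Theorem \ref{conv}.

\begin{exa}\label{example}
Shift time so that the horizon is $[-1,1]$. Let $e_0,e_1,e_2$ be the standard basis of $\R^3$ and $E_0=-\operatorname{diag}(0,1,2)$. The state $(p,y,c)\in\R^3\times\R^2$ starts at $(0,1,0)$, the control is $u=(u_0,v)$, and
\begin{gather*}
dp=e_1\tilde v\,dt+(E_0\tilde p+e_0\tilde v)\,dM_1+(e_0\tilde u_0+\tfrac12e_2\tilde y)\,dM_2,\qquad
dy=\tilde u_0\,dt,\qquad dc=(\EK y)\,dM_3,\\
J_K(u)=\|\langle e_0+e_1+e_2,\tilde p(1)\rangle\|^2+\|\tilde y(1)-\tilde c(1)\|^2+\int_{-1}^1\|\EK u\|^2dt .
\end{gather*}
Here $N=0$ and $N+\bar N=I$. Let $2\le K\le\infty$ and $\lambda=1-1/K$. Then $\EK y\equiv1$ and $\|\tilde c(t)\|^2=\lambda(1+t)$. For $t>0$, put
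\begin{gather*}
b=(1,\tau,\tau^2),\qquad h=e^{(1-\tau)/2},\qquad \rho=h^{2/\lambda},\qquad \psi(t)=\Big(1+\int_t^1\frac{h^2}{\lambda\rho}\,dr\Big)^{-1},\\
\xi=\langle b,\tilde p\rangle,\qquad \eta=\langle b,E_0\tilde p\rangle+\tilde v,\qquad \zeta=\tilde u_0+\tfrac12\tau^2\tilde y,\qquad z=h\tilde y-\tilde c .
\end{gather*}
Since $\dot b=\tau E_0b$, the drifts of $\xi$ and $z$ are $\tau\eta$ and $h\zeta$. Lemma \ref{ito} gives
\[
\frac d{dt}\big(\rho\|\xi\|^2+\psi\|z\|^2\big)=\lambda\rho\Big(\Big\|\eta+\frac{\tau\xi}{\lambda}\Big\|^2+\Big\|\zeta+\frac{\psi hz}{\lambda\rho}\Big\|^2\Big)+\lambda\psi .
\]
For every control, $\|z(t)\|^2\to\lambda$ as $t\downarrow0$, which gives a lower bound for $V_K$. For the matching upper bound, use the zero control until a small time $t_1>0$. After $t_1$, use the feedback with zero average that makes both squares vanish. We obtain
\[
V_K=\lambda\Big(\psi(0+)+\int_0^1\psi\,dt\Big).
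\]
For $K=\infty$ we have $\psi=1/(2-t)$. For finite $K$, the function $h^2/\rho=e^{(\tau-1)/(K-1)}$ is not integrable at $t=0$, so $\psi(0+)=0$. For each $t>0$, however, $\psi(t)\to1/(2-t)$ as $K\to\infty$. By bounded convergence,
\[
\lim_{K\to\infty}V_K=\ln2,\qquad V_\infty=\tfrac12+\ln2 .
\]
\end{exa}

\section{Characterization of the Value Sequences}

By Theorem \ref{formula}, it remains to choose $\omega$ so that all the integrals $\Phi_K(\omega)$ take prescribed values. We show that an arbitrarily small change of $\omega$ can raise $\Phi_K$ near one population size and leave it almost unchanged elsewhere.

\subsection{Perturbation of the Parameters}

For $j\ge1$ let $I_j=[2^j-\frac18,2^j+\frac18]$. The first lemma finds intervals $I_j$ on which $\chi_K$ singles out a given population size.

\begin{lem}\label{window}
Let $K_0\in\KK$ and $0<\varepsilon<1$. There is an infinite set $\mathcal N$ of positive integers such that, as $j\to\infty$ in $\mathcal N$ and uniformly in $\tau\in I_j$,
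\[
\chi_{K_0}(\tau)\to1,\qquad \sup_{|1/K-1/K_0|\ge2\varepsilon}\chi_K(\tau)\to0 .
\]
An empty supremum is read as zero.
\end{lem}

\begin{proof}
We have $\alpha_1\sim e^{2\tau}/2$. All but a vanishing fraction of the mass of $e^{2\sigma}d\sigma$ on $[1,\tau]$ lies in $[\tau-\sqrt\tau,\tau]$. Since $s_i^2$ is bounded and has derivative $O(1/\tau)$, it follows that $\alpha_i/\alpha_1-s_i^2\to0$.

Write $\lambda_i^0$ for the value of $\lambda_i$ at $K_0$. The numbers $1,\sqrt2,\sqrt3$ are rationally independent. By Kronecker's theorem there is an infinite set $\mathcal N$ along which $s_i(2^j)^2\to\lambda_i^0+\varepsilon$ for $i=2,3$. Along $\mathcal N$, therefore,
\[
\alpha_i/\alpha_1\to\lambda_i^0+\varepsilon\quad\text{uniformly on }I_j,\qquad i=2,3 .
\]
For $K=K_0$, each term $\lambda_ie^{\alpha_1-\alpha_i/\lambda_i}$ in \eqref{Phi} then tends to zero.

If $|1/K-1/K_0|\ge2\varepsilon$, then $\lambda_i\ge\lambda_i^0+2\varepsilon$ for $i=2$ or $i=3$. For all large $j\in\mathcal N$, independently of $K$, we have $\alpha_i/\alpha_1\le\lambda_i-\varepsilon/2$ on $I_j$. The corresponding term is at least $2\varepsilon e^{\varepsilon\alpha_1/2}$, which tends to infinity.
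\end{proof}

The second lemma places a prescribed mass of $f_\omega$ on $I_j$. Let $\mathcal D$ be the set of $\omega\in(0,1)^2$ for which $\omega_1$ is a dyadic rational.

\begin{lem}\label{pulse}
Let $\omega\in\mathcal D$ and $q>0$. Then $f_\omega\in L^1(1,\infty)$. For all large $j$ there are points $\omega^j\in\mathcal D$ such that
\[
\omega^j\to\omega,\qquad \int_{I_j}f_{\omega^j}\,d\tau=q,\qquad \int_{[1,\infty)\setminus I_j}|f_{\omega^j}-f_\omega|\,d\tau\to0 .
\]
\end{lem}

\begin{proof}
For any $\omega'\in[0,1]^2$, the bound
\begin{equation}\label{off}
f_{\omega'}(\tau)\le e^{\tau-\tau^2/16}
\end{equation}
holds in each of the following three cases.
\begin{enumerate}
\item[(a)] $\tau\ge2$ lies in no $I_l$. Let $l$ be an integer nearest to $\log_2\tau$. Then $|\log_2\tau-l|\ge|\tau-2^l|/(\sqrt2\,\tau\ln2)\ge1/(8\tau)$. Since $|\sin\pi r|\ge2\dist(r,\mathbb Z)$, the first term of \eqref{g} is at least $\tau^2/16$.
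\item[(b)] $\tau\in I_l$ and $\dist(2^l\omega_1',\mathbb Z)\le\frac14$. Then $\dist(\omega_1'\tau,\mathbb Z)\le\frac38$, so the second term of \eqref{g} is at least $\tau^2/16$.
\item[(c)] $\tau\in I_l$ and $2^l\omega_2'\in\mathbb Z+\frac12$. Then the third term of \eqref{g} is at least $\tau^2\cos^2(\pi/8)$.
\end{enumerate}
Choose $l_0\ge1$ with $2^{l_0}\omega_1\in\mathbb Z$. By (a) and (b), $f_\omega$ satisfies \eqref{off} for $\tau\ge2^{l_0}$, so it is integrable.

For $j>l_0$, put $\omega_1^j=\omega_1+2^{-j-1}$ and $p_j=\lfloor2^j\omega_2\rfloor$. Consider
\[
\omega'=\big(\omega_1^j,\;2^{-j}(p_j+r)\big),\qquad 0\le r\le\tfrac12 .
\]
These points lie in $\mathcal D$ for large $j$, and they tend to $\omega$ uniformly in $r$.

For $r=\frac12$, case (c) shows that $\int_{I_j}f_{\omega'}\to0$. For $r=0$, the three trigonometric factors in \eqref{g} all vanish at $\tau=2^j$. On $|\tau-2^j|\le2^{-j}$ their squares are $O(2^{-4j})$, $O(2^{-2j})$ and $O(2^{-2j})$, so $g_{\omega'}\le-2^j+O(1)$ there. Hence $\int_{I_j}f_{\omega'}$ is at least a positive constant times $8^{-j}e^{2^j}$, and it tends to infinity. By the intermediate value theorem, for large $j$ some $r$ makes the integral equal to $q$. This defines $\omega^j$.

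For $l_0\le l<j$ we have $\dist(2^l\omega_1^j,\mathbb Z)=2^{l-j-1}\le\frac14$, and for $l>j$ this distance is zero. By (a) and (b), $f_{\omega^j}$ satisfies \eqref{off} on $[2^{l_0},\infty)\setminus I_j$. On $[1,2^{l_0}]$ it is at most $e^\tau$. Since $f_{\omega^j}\to f_\omega$ pointwise, dominated convergence gives the last claim.
\end{proof}

\subsection{Realization of a Prescribed Sequence}

We can now solve Problem \ref{problem}.

\begin{thm}\label{main}
For a family $(a_K)_{K\in\KK}$ of nonnegative real numbers, the following are equivalent.
\begin{enumerate}
\item[(i)] Some problem satisfying Assumptions \ref{A1} and \ref{A2} has $V_K=a_K$ for every $K\in\KK$.
\item[(ii)] $\limsup_{K\to\infty}a_K\le a_\infty$.
\item[(iii)] There are $\omega\in[0,1]^2$ and $c>0$ such that \eqref{sys}--\eqref{syscost} has $V_K=a_K$ for every $K\in\KK$.
\end{enumerate}
The problem in (iii) has constant real coefficients, $T=1$, $n=236$, $m=7$, three jump marks, no Brownian term and $N=\bar N=0$.
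\end{thm}

\begin{proof}
Clearly (iii) implies (i), and (i) implies (ii) by Lemma \ref{upper}. Assume (ii). Then $K\mapsto a_K$ is bounded and upper semicontinuous on $\KK$. Put $\omega^0=(\frac12,\frac12)\in\mathcal D$, and choose $c$ so large that
\[
\Phi_K^*:=\frac{c^2}{a_K}-1>\int_1^\infty f_{\omega^0}\,d\tau\qquad\text{for all }K\in\KK,
\]
where $\Phi_K^*=\infty$ if $a_K=0$. The function $K\mapsto\Phi_K^*$ is lower semicontinuous. By Theorem \ref{formula}, it suffices to find $\omega$ with $\Phi_K(\omega)=\Phi_K^*$ for all $K$.

Consider the set
\[
\mathcal G=\{\omega\in\mathcal D:\ \Phi_K(\omega)<\Phi_K^*\text{ for all }K\in\KK\},
\]
which contains $\omega^0$. Fix $K_0\in\KK$ and a real number $r<\Phi_{K_0}^*$. We claim that every $\omega\in\mathcal G$ is a limit of points of $\mathcal G$ at which $\Phi_{K_0}>r$.

To prove this, choose $q>0$ with
\[
r<\Phi_{K_0}(\omega)+q<\Phi_{K_0}^* .
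\]
Since $f_\omega$ is integrable, $K\mapsto\Phi_K(\omega)$ is finite and continuous. So $\Phi_K^*-\Phi_K(\omega)$ is positive and lower semicontinuous on the compact set $\KK$. Hence there are $\gamma>0$ and $\varepsilon\in(0,1)$ such that
\begin{equation}\label{slack}
\Phi_K^*-\Phi_K(\omega)\ge
\begin{cases}
q+\gamma,&|1/K-1/K_0|<2\varepsilon,\\
\gamma,&\text{otherwise}.
\end{cases}
\end{equation}
Take $\mathcal N$ from Lemma \ref{window} and $\omega^j$ from Lemma \ref{pulse}. Since $0<\chi_K\le1$ and $\int_{I_j}f_\omega\to0$,
\[
\Phi_K(\omega^j)=\Phi_K(\omega)+\int_{I_j}f_{\omega^j}\chi_K\,d\tau+o(1)\qquad\text{uniformly in }K\in\KK .
\]
The integral is at most $q$ for every $K$. Along $\mathcal N$ it tends to $q$ for $K=K_0$, and it tends to zero uniformly on $|1/K-1/K_0|\ge2\varepsilon$. By \eqref{slack}, for large $j\in\mathcal N$ we have $\omega^j\in\mathcal G$ and $\Phi_{K_0}(\omega^j)>r$. This proves the claim.

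Let $\mathcal F$ be the closure of $\mathcal G$ in $[0,1]^2$, a nonempty compact set. By Fatou's lemma, each $\Phi_K$ is lower semicontinuous in $\omega$. Therefore $\Phi_K\le\Phi_K^*$ on $\mathcal F$, and the countably many sets
\[
\{\omega\in\mathcal F:\ \Phi_K(\omega)>r\},\qquad K\in\KK,\quad r\in\mathbb Q,\quad r<\Phi_K^*,
\]
are open in $\mathcal F$. By the claim they are dense in $\mathcal F$. Baire's theorem gives a point $\omega$ common to all of them. At this point $\Phi_K(\omega)=\Phi_K^*$ for every $K\in\KK$.
\end{proof}

\begin{rmk}
By Theorem \ref{main}, each of the following occurs with constant coefficients.
\begin{itemize}
\item $V_\infty=1$, while for finite $K$ the value is $1$ if $K$ is prime and $0$ otherwise.
\item The limit points of $(V_K)$ form any prescribed nonempty compact subset of $[0,\infty)$.
\item $V_K\to V_\infty$, and $V_K-V_\infty$ is any prescribed real sequence tending to zero. So even when the values converge, there is no general rate.
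\end{itemize}
\end{rmk}

\begin{rmk}
The theorem also limits what can be proved under the full hypotheses of \cite{TM}. Adding $\delta\int_0^1\|u\|^2dt$ to \eqref{syscost} gives a problem satisfying (H1) and (H2). Exchanging the infima over $\delta$ and $u$ shows that its value decreases to $V_K$ as $\delta\downarrow0$, for each $K\in\KK$. Hence such problems approximate any prescribed finite list of nonnegative values $a_1,\dots,a_k,a_\infty$ as closely as we wish. In particular, no bound on $|V_K-V_\infty|$ that tends to zero with $1/K$ can be uniform in $\delta$.
\end{rmk}

\begin{rmk}
The proofs use only the orthogonality of the noises and the It\^o isometry, so $M_1,M_2,M_3$ may be replaced by Brownian motions. The dimension $236$ has not been optimized. The parameter $\omega$ comes from a category argument, and we make no claim about rational coefficients. Under (H2) alone, Example \ref{example} shows that $V_K$ need not tend to $V_\infty$. We do not know whether it must then have a limit.
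\end{rmk}

\begin{thebibliography}{99}

\bibitem{AD} W. N. Anderson, Jr. and R. J. Duffin, Series and parallel addition of matrices, \emph{J. Math. Anal. Appl.} 26 (1969), 576--594.

\bibitem{AM} J. Arabneydi and A. Mahajan, Linear quadratic mean field teams: optimal and approximately optimal decentralized solutions, arXiv:1609.00056.

\bibitem{BJ} E. Bayraktar and J. Jian, Uniform-in-time convergence and turnpike properties of linear-quadratic mean field control problems with common noise, arXiv:2601.07815.

\bibitem{B} M. Boshernitzan, Universal formulae and universal differential equations, \emph{Ann. of Math.} 124 (1986), 273--291.

\bibitem{BP} O. Bournez and A. Pouly, A universal ordinary differential equation, \emph{Log. Methods Comput. Sci.} 16 (2020), no.~1.

\bibitem{DPT} M. F. Djete, D. Possama\"i and X. Tan, McKean--Vlasov optimal control: limit theory and equivalence between different formulations, \emph{Math. Oper. Res.} 47 (2022), 2891--2930.

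\bibitem{L} D. Lacker, Limit theory for controlled McKean--Vlasov dynamics, \emph{SIAM J. Control Optim.} 55 (2017), 1641--1672.

\bibitem{M} S. Munoz, The optimal rate of convergence in mean field control via recoupled shadow flows, arXiv:2607.11062.

\bibitem{S} J. Sun, Mean-field stochastic linear quadratic optimal control problems: open-loop solvabilities, \emph{ESAIM Control Optim. Calc. Var.} 23 (2017), 1099--1127.

\bibitem{TM} M. Tang and Q. Meng, Linear-quadratic optimal control problems for mean-field stochastic differential equations with jumps, arXiv:1610.03193.

\bibitem{Y} J. Yong, Linear-quadratic optimal control problems for mean-field stochastic differential equations, \emph{SIAM J. Control Optim.} 51 (2013), 2809--2838.

\bibitem{ZYM} F. Zhang, Z. Yang and Q. Meng, Degenerate stochastic linear--quadratic control and backward stochastic Riccati equations with compensating measures, arXiv:2612.01354.

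\bibitem{ZL} X. Y. Zhou and D. Li, Continuous-time mean-variance portfolio selection: a stochastic LQ framework, \emph{Appl. Math. Optim.} 42 (2000), 19--33.

\end{thebibliography}

\end{document}
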